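# On the Codimension of Duality Gaps in Conic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dimou showed that the minimax theorem for games played on bases of convex cones yields a zero duality gap for every feasible pair of conic programs, apart from one exceptional case. We measure this exception. For arbitrary closed convex cones in finite dimensions, the exceptional data have codimension at least three, and the data with a finite positive duality gap have codimension at least four. Both bounds are sharp. In reflexive Banach spaces, almost every member of an explicit five-parameter perturbation removes all finite gaps from a given three-parameter family of programs. For semidefinite programs we compute the two codimensions exactly. In particular, in standard form and outside a few extreme sizes, almost every feasible pair that violates both Slater conditions has a positive duality gap.

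## 1 Introduction

Let $C\subseteq X$ and $K\subseteq Y$ be closed convex cones in reflexive Banach spaces. A bounded operator $A:X\to Y^*$ and functionals $b\in Y^*$, $c\in X^*$ define the primal-dual pair

$$(P)\qquad \inf_x\ \langle c,x\rangle\quad\text{s.t.}\quad Ax-b\in K^*,\ \ x\in C,$$

$$(D)\qquad \sup_y\ \langle y,b\rangle\quad\text{s.t.}\quad c-A^*y\in C^*,\ \ y\in K.$$

For non-negative orthants these are linear programs, and their duality theorem is equivalent to von Neumann's minimax theorem (Dantzig [4], Adler [1], von Stengel [19]).

Dimou [5] carried this relation over to cones with solid duals. Given $\alpha\in\operatorname{int}C^*$ and $\beta\in\operatorname{int}K^*$, he considers the zero-sum game with payoff $\langle y,Ax\rangle$ on the bases

$$S=\{x\in C:\langle\alpha,x\rangle=1\},\qquad T=\{y\in K:\langle y,\beta\rangle=1\}.$$

His *almost equivalence* says that a feasible pair has no duality gap unless three things happen together: the game has value zero, some optimal strategy of player $I$ is orthogonal to $c$, and some optimal strategy of player $II$ is orthogonal to $b$. His examples show that a gap may or may not occur in this exceptional case.

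This leaves the word "almost" without a quantitative meaning, and suggests a question: *How many independent coincidences in the data does it take to reach the exceptional case, and how many does it take to produce a duality gap?*

### 1.1 Contributions

Fix the cones. Among the data $(A,b,c)$ for which both programs are feasible, let $\mathcal E$ be the set of exceptional ones, and let $\mathcal G\subseteq\mathcal E$ be the set of those with a positive gap.

In the first part we show that, in finite dimensions,

$$\operatorname{codim}\mathcal E\ge3\qquad\text{and}\qquad\operatorname{codim}\mathcal G\ge4$$

for all closed convex cones, and that neither bound can be improved (Theorem 3.1). No smoothness or semialgebraicity is assumed. The first three coincidences are the ones in the almost equivalence. The fourth comes from the faces of the cones exposed by the two optimal strategies.

In the second part we return to reflexive Banach spaces. We use $\alpha$ and $\beta$ to build a perturbation of the data that depends on five real numbers. For any locally Lipschitz family of programs with at most three parameters, almost every choice of these numbers makes the whole family avoid $\mathcal G$ (Theorem 4.1). With four parameters this is false.

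In the third part we treat semidefinite programs (SDPs) with $m\times m$ matrices and $n$ constraints. Put $N=m(m+1)/2$.

- With inequality constraints, as in the semidefinite games of [5], and $m,n\ge2$, Theorem 5.1 gives
$$\operatorname{codim}\mathcal G=m+3-\left\lfloor\frac{\sqrt{8\min\{m,n\}+1}-1}{2}\right\rfloor.$$
- With linearly independent equality constraints and $3\le n\le N-3$, Theorem 5.2 gives an exact formula. It is asymptotic to $2(1-\sqrt\lambda)(1-\sqrt{1-\lambda})N$ when $n/N\to\lambda\in(0,1)$.
- In the latter range, $\mathcal E\setminus\mathcal G$ has smaller dimension than $\mathcal E$ whenever $(m,n)\ne(4,5)$.

### 1.2 The importance of the codimension

A set of measure zero can be avoided by perturbing one program, but it need not be avoidable in a family of programs. For example, every path of data along which the game value changes sign contains a fair game, and small perturbations do not change this. The codimension tells us how many parameters a family needs before a pathology can become stable. For fair games one parameter suffices, whereas duality gaps need at least four.

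Comparing the two codimensions also tests the criterion of [5]. For polyhedral cones its exceptional case never contains a gap. For SDPs in the range above, it contains one almost always. Thus a gap is the typical consequence of losing both Slater conditions, rather than a further degeneracy.

### 1.3 Related work

It is known that $\mathcal G$ has measure zero in finite dimensions. Schurr, Tits and O'Leary [17] showed that a generic operator admits no gap for any $b,c$, and Dür, Jargalsaikhan and Still [6] showed that Slater's condition is generic. Genericity of strict complementarity was studied by Alizadeh, Haeberly and Overton [2] and by Pataki and Tunçel [15].

The closest dimension computation we know is that of Jiang and Sturmfels [9]. Building on Pataki [13], they showed that the subspaces onto which the semidefinite cone has a non-closed projection have a hypersurface as their Zariski closure. We are not aware of an earlier computation of the codimension of $\mathcal G$.

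The structure of individual gaps is better understood. Tunçel and Wolkowicz [18] connected finite gaps to the failure of strict complementarity in the homogeneous pair, and this connection underlies our fourth coincidence. Pataki [14] gave a normal form for two-variable SDPs with a gap. Reductions between SDPs and semidefinite games appear in Ickstadt, Theobald and Tsigaridas [8] and in Elliott et al. [7].

We borrow two techniques. Section 3 uses Minty's parametrization of monotone sets [11], in the local manner of McCann, Pass and Warren [10]. Section 5 counts dimensions in an incidence set of complementary pairs and subspaces, as in [2, 9].

### 1.4 Structure of the paper

Section 2 fixes notation. Section 3 proves the finite-dimensional bounds, and Section 4 treats families in reflexive spaces. Section 5 contains the exact semidefinite results. Section 6 lists some open questions.

## 2 Preliminaries and notation

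### 2.1 Exceptional data

We assume $C\ne\{0\}$ and $K\neq\{0\}$. Let $\mathbb D$ be the Banach space of data $\delta=(A,b,c)$. We call $\delta$ *feasible* if both $(P)$ and $(D)$ are feasible.

**Definition 2.1.** The set $\mathcal G$ consists of the feasible data with $\operatorname{val}(P)>\operatorname{val}(D)$. The set $\mathcal E$ consists of the feasible data for which there are $\hat x\in C\setminus\{0\}$ and $\hat y\in K\setminus\{0\}$ such that

$$A\hat x\in K^*,\qquad -A^*\hat y\in C^*,\qquad \langle c,\hat x\rangle=\langle\hat y,b\rangle=0.\tag{2.1}$$

If $C^*$ and $K^*$ are solid, we may scale so that $\hat x\in S$ and $\hat y\in T$. Then (2.1) says that the game is fair and that $\hat x,\hat y$ are optimal strategies orthogonal to $c,b$.

**Proposition 2.1.**

(i) *([5, Theorem 4.1]) If $C^*$ and $K^*$ are solid, then $\mathcal G\subseteq\mathcal E$, and $\mathcal E$ is the set of feasible data for which neither program is strictly feasible.*

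(ii) *In finite dimensions, $\mathcal G\subseteq\mathcal E$ for all closed convex cones.*

*Proof of (ii).* Let $\delta\in\mathcal G$. As a function of $b$, $\operatorname{val}(P)$ is convex, and it is finite on the cone $A(C)-K^*$ because $(D)$ is feasible. At an interior point of this cone it has a subgradient, which is a dual solution with the same value. Hence $b$ is a boundary point, and a supporting functional at $b$ gives $\hat y$. The same argument for $(D)$ gives $\hat x$. ∎

### 2.2 The subspace form

In finite dimensions we use the symmetric form of a conic pair [12]. Let $V$ be a Euclidean space of dimension $d=k+n$, where $k,n\ge1$, and let $\Gamma\subseteq V$ be a closed convex cone.

An *instance* is a triple $(L,\mathbf p,\mathbf q)$, where $L$ is a $k$-dimensional subspace, $\mathbf p$ is a coset of $L$, and $\mathbf q$ is a coset of $L^\perp$. The instances form a manifold $\mathcal I$ of dimension $kn+d$. The *feasible points* of an instance are the points $p\in\mathbf p\cap\Gamma$ and $q\in\mathbf q\cap\Gamma^*$, and its *gap* is the infimum of $\langle p,q\rangle$ over them. Put

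$$\Sigma=\{(\xi,\eta)\in\Gamma\times\Gamma^*:\ |\xi|=|\eta|=1,\ \langle\xi,\eta\rangle=0\}.$$

A pair $(\xi,\eta)\in\Sigma$ is a *witness* of the instance if

$$\xi\in L,\qquad\eta\in L^\perp,\qquad\mathbf p\subseteq\eta^\perp,\qquad\mathbf q\subseteq\xi^\perp.\tag{2.2}$$

To recover $(P)$ and $(D)$, take $V=X\times Y$, $\Gamma=C\times K^*$, and

$$L=\{(x,Ax):x\in X\},\qquad\mathbf p=(0,-b)+L,\qquad\mathbf q=(c,0)+L^\perp.\tag{2.3}$$

This identifies $\mathbb D$ with the open subset of $\mathcal I$ in which $L$ is a graph over $X$. For $p=(x,Ax-b)$ and $q=(c-A^*y,y)$ we have $\langle p,q\rangle=\langle c,x\rangle-\langle y,b\rangle$, so the two notions of gap agree. The witnesses are the normalizations of $(\hat x,A\hat x)$ and $(-A^*\hat y,\hat y)$. We therefore also write $\mathcal E$ for the feasible instances with a witness, and $\mathcal G$ for the feasible instances with a positive gap.

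### 2.3 Codimension

A subset of a manifold is *$i$-rectifiable* if it is covered by countably many Lipschitz images of subsets of $\mathbb R^i$. For $i<0$ this means that it is empty. An $i$-rectifiable set has Hausdorff dimension at most $i$. A subset of an $M$-dimensional manifold has *codimension at least $i$* if it is $(M-i)$-rectifiable.

For semialgebraic sets this agrees with the usual notion. We use the standard facts on the dimensions of images and fibres of semialgebraic maps [3].

## 3 Duality gaps have codimension at least four

**Theorem 3.1.** *Let $C$ and $K$ be closed convex cones in finite-dimensional spaces. Then $\mathcal E$ has codimension at least three in $\mathbb D$, and $\mathcal G$ has codimension at least four. Both bounds are attained.*

The proof rests on a lemma about the cone alone. Let $\Sigma^+$ be the set of pairs $(\xi,\eta)\in\Sigma$ for which there are

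$$p\in\Gamma\cap\eta^\perp\quad\text{and}\quad q\in\Gamma^*\cap\xi^\perp\quad\text{with}\quad\langle p,q\rangle>0.\tag{3.1}$$

**Lemma 3.1.** *The set $\Sigma$ is $(d-2)$-rectifiable, and $\Sigma^+$ is $(d-3)$-rectifiable.*

*Proof.* Let $\Omega\subseteq V^4$ be the set of quadruples $(\xi,\eta,p,q)$ that satisfy $(\xi,\eta)\in\Sigma$ and (3.1). Fix one of them. The vectors $\xi,\eta,q$ are independent: $\eta$ and $q$ are orthogonal to $\xi$, and $\langle p,\eta\rangle=0\ne\langle p,q\rangle$. Let $\Pi$ be the orthogonal projection onto the $(d-3)$-dimensional space $U=\{\xi,\eta,q\}^\perp$.

We claim that there are a neighbourhood of this quadruple in $\Omega$ and a constant $M$ such that any two members of the neighbourhood satisfy

$$|(\Delta\xi,\Delta\eta)|\le M\,|\Pi(\Delta\xi-\Delta\eta)|,\tag{3.2}$$

where $\Delta$ denotes their difference.

Suppose not. Then there are two sequences $(\xi_i,\eta_i,p_i,q_i)$ and $(\xi_i',\eta_i',p_i',q_i')$ in $\Omega$, both converging to the fixed quadruple, such that the normalized differences of $(\xi_i',\eta_i')$ and $(\xi_i,\eta_i)$ converge to some $(u,w)\ne0$ with $\Pi u=\Pi w$.

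Since $\langle\xi_i,q_i\rangle=\langle\xi_i',q_i'\rangle=0$, we have

$$\langle\xi_i'-\xi_i,\,q_i\rangle\ \ge\ 0\ \ge\ \langle\xi_i'-\xi_i,\,q_i'\rangle.$$

In the limit, $u\perp q$. The same argument with $\eta$ in place of $q$ gives $u\perp\eta$, and $|\xi_i|=|\xi_i'|$ gives $u\perp\xi$. Thus $u\in U$. Symmetrically, $w$ is orthogonal to $\xi$, $\eta$ and $p$. Moreover,

$$\langle\xi_i'-\xi_i,\,\eta_i'-\eta_i\rangle=-\langle\xi_i',\eta_i\rangle-\langle\xi_i,\eta_i'\rangle\le0,$$

so $\langle u,w\rangle\le0$.

Now $u=\Pi w$ yields $|u|^2=\langle u,w\rangle\le0$. Hence $u=0$ and $w\in\operatorname{span}\{\xi,\eta,q\}$. Pairing $w$ with $\xi$ shows that its coefficient on $\xi$ vanishes. Pairing it next with $p$ shows that its coefficient on $q$ vanishes, because $\langle p,q\rangle\ne0$. Pairing it with $\eta$ then gives $w=0$. This contradiction proves (3.2).

By (3.2), the pairs $(\xi,\eta)$ that occur in the neighbourhood form a Lipschitz image of a subset of $U$. Countably many such neighbourhoods cover $\Omega$, so $\Sigma^+$ is $(d-3)$-rectifiable. For $\Sigma$, omit $p$ and $q$ and repeat the argument with $U=\{\xi,\eta\}^\perp$. ∎

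*Proof of Theorem 3.1.* Let $Z$ be the set of tuples $(\xi,\eta,L,\mathbf p,\mathbf q)$ in which $\xi,\eta$ are orthonormal and (2.2) holds. It is a smooth fibre bundle over the manifold of orthonormal pairs. For fixed $(\xi,\eta)$, the subspace $L/\mathbb R\xi$ of $\eta^\perp/\mathbb R\xi$ has $(k-1)(n-1)$ degrees of freedom, while $\mathbf p$ has $n-1$ and $\mathbf q$ has $k-1$. The fibre therefore has dimension $kn-1$.

By local triviality, the part of $Z$ above an $i$-rectifiable set is $(i+kn-1)$-rectifiable. So is its projection to $\mathcal I$, which thus has codimension at least $d+1-i$.

The set $\mathcal E$ lies in the projection of the part above $\Sigma$. An element of $\mathcal G$ has a witness by Proposition 2.1, and any of its feasible points $p,q$ satisfy (3.1). Hence $\mathcal G$ lies in the projection of the part above $\Sigma^+$. Lemma 3.1 gives both bounds.

For $X=Y=\mathbb R$ and $C=K=\mathbb R_+$ we have $\mathcal E=\{0\}\subseteq\mathbb R^3$. The next example shows that the second bound is also attained. ∎

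**Example 3.1.** Let $C=\mathcal S^2_+$ and $K=\mathbb R^2_+$, and consider

$$\inf\ x_{12}\quad\text{s.t.}\quad -x_{22}\ge0,\quad x_{12}\ge-1,\quad x\succeq0.$$

For nearby data $(A_1,A_2,b,c)$, let $z$ be a unit eigenvector for the largest eigenvalue of $A_1$. The four independent equations

$$z^\top A_1z=0,\qquad z^\top A_2z=0,\qquad z^\top cz=0,\qquad b_1=0$$

define a smooth manifold of codimension four through the given data.

On this manifold the primal feasible points are the non-negative multiples of $zz^\top$, so $\operatorname{val}(P)=0$. In an orthonormal basis starting with $z$, every dual slack has a zero first diagonal entry. This forces $y_2=c_{12}/(A_2)_{12}>0$, and with this $y_2$ every large $y_1$ is feasible. Thus $\operatorname{val}(D)=b_2y_2<0$, and the whole manifold lies in $\mathcal G$.

**Remark 3.1.** For exceptional data, the proof used only one pair of feasible points with $\langle c,x\rangle>\langle y,b\rangle$. Hence, outside a set of codimension at least four, every feasible point of an exceptional pair is optimal.

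## 4 Generic three-parameter families have no duality gap

Now let $X,Y$ be reflexive Banach spaces, and fix $\alpha\in\operatorname{int}C^*$ and $\beta\in\operatorname{int}K^*$. The bases $S,T$ are then bounded and weakly compact. For $\delta=(A,b,c)$ and $g=(\sigma,\tau,\kappa,\theta,\varphi)\in\mathbb R^5$, define $\delta^g=(A^g,b^g,c^g)$ by

$$A^gx=Ax+\sigma\langle\alpha,x\rangle b+\tau\langle c,x\rangle\beta-\kappa\langle\alpha,x\rangle\beta,\qquad b^g=b-\theta\beta,\qquad c^g=c-\varphi\alpha.$$

**Theorem 4.1.** *Let $z\mapsto\delta(z)$ be a locally Lipschitz map from an open set $O\subseteq\mathbb R^k$ to $\mathbb D$. For Lebesgue-almost every $g\in\mathbb R^5$ the following hold.*

(i) *If $k\le2$, then $\delta(z)^g\notin\mathcal E$ for every $z\in O$.*

(ii) *If $k\le3$, then $\delta(z)^g\notin\mathcal G$ for every $z\in O$.*

*Each statement can fail if one more parameter is allowed.*

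The proof of Lemma 3.1 needs a compact unit sphere, so we argue differently here. We reduce the problem to a function of two real variables, the value of a perturbed game:

$$\Phi_\delta(\sigma,\tau)=\sup_{x\in S}\inf_{y\in T}\ \bigl[\langle y,Ax\rangle+\sigma\langle y,b\rangle+\tau\langle c,x\rangle\bigr].$$

Since $S$ and $T$ are bounded, $\Phi$ is Lipschitz in $(\delta,\sigma,\tau)$ on bounded sets.

For $R\ge1$, we call data *$R$-exceptional with levels $(P,D)$* if they lie in $\mathcal E$ and have feasible points $x,y$, with objective values $P,D$, such that $\langle\alpha,x\rangle\le R$ and $\langle y,\beta\rangle\le R$.

**Lemma 4.1.** *If $\delta^g$ is $R$-exceptional with levels $(P,D)$, then*

$$\Phi_\delta(\sigma+s,\tau+r)\ge\kappa+\theta s+\varphi r-Psr\qquad\text{for }-1/R\le s\le0,\ r\in\mathbb R,\tag{4.1}$$

$$\Phi_\delta(\sigma+s,\tau+r)\le\kappa+\theta s+\varphi r-Dsr\qquad\text{for }s\in\mathbb R,\ -1/R\le r\le0.\tag{4.2}$$

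*In particular, $\kappa=\Phi_\delta(\sigma,\tau)$.*

*Proof.* At $(x',y')\in S\times T$, the payoff that defines the left-hand sides equals

$$\kappa+\theta s+\varphi r+\langle y',A^gx'\rangle+s\langle y',b^g\rangle+r\langle c^g,x'\rangle.$$

Let $\hat x\in S$ and $\hat y\in T$ satisfy (2.1) for $\delta^g$. For $-1/R\le s\le0$, the point $x_s=(1+s\langle\alpha,x\rangle)\hat x-sx$ lies in $S$. It satisfies

$$A^gx_s+sb^g=(1+s\langle\alpha,x\rangle)A^g\hat x-s(A^gx-b^g)\in K^*,\qquad\langle c^g,x_s\rangle=-sP.$$

Playing $x_s$ therefore guarantees (4.1).

Similarly, for $-1/R\le r\le0$ the point $y_r=(1+r\langle y,\beta\rangle)\hat y-ry$ lies in $T$. It satisfies $-(A^g)^*y_r-rc^g\in C^*$ and $\langle y_r,b^g\rangle=-rD$, which gives (4.2). ∎

Next we compare two exceptional points. The symbol $\Delta$ denotes the quantity with index 2 minus the one with index 1.

**Lemma 4.2.** *For $i=1,2$, let $\delta_i^{g_i}$ be $R$-exceptional with levels $(P_i,D_i)$. Suppose that $|\Phi_{\delta_1}-\Phi_{\delta_2}|\le\varepsilon$ whenever $|\sigma|\le1+\max_i|\sigma_i|$ and $|\tau|\le1+\max_i|\tau_i|$. Put*

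$$\mu=2\varepsilon+\Delta\varphi\,\Delta\tau-\Delta\theta\,\Delta\sigma.$$

*Then $\mu\ge0$, and*

$$\begin{aligned}-R\mu-P_2\Delta\tau&\le\Delta\theta\le R\mu-P_1\Delta\tau,\\ -R\mu-D_1\Delta\sigma&\le\Delta\varphi\le R\mu-D_2\Delta\sigma.\end{aligned}\tag{4.3}$$

*Proof.* Let $s,r\in[-1/R,0]$. At the point $(\sigma_1+s,\tau_2)$, use (4.1) for index 1 and (4.2) for index 2. This gives

$$0\le\varepsilon+\Delta\kappa-\theta_2\Delta\sigma-\varphi_1\Delta\tau+s(\Delta\theta+P_1\Delta\tau).$$

At the point $(\sigma_2,\tau_1+r)$, use (4.2) for index 1 and (4.1) for index 2. This gives

$$0\le\varepsilon-\Delta\kappa+\theta_1\Delta\sigma+\varphi_2\Delta\tau-r(\Delta\varphi+D_1\Delta\sigma).$$

The sum of the two inequalities is

$$0\le\mu+s(\Delta\theta+P_1\Delta\tau)-r(\Delta\varphi+D_1\Delta\sigma).$$

The choices $(s,r)=(0,0)$, $(-1/R,0)$ and $(0,-1/R)$ give $\mu\ge0$ and the two bounds involving $P_1,D_1$. Exchanging the indices leaves $\mu$ unchanged and gives the other two. ∎

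*Proof of Theorem 4.1.* For each integer $R\ge1$, cover $O\times\mathbb R^5$ by countably many compact boxes contained in it, with sides at most $1/(2R)$. Fix $R$ and one box. Let $M$ be the set of $(z,g)$ in the box for which $\delta(z)^g$ is $R$-exceptional.

*Part (i).* On $M$, the levels $P,D$ and the coordinates of $g$ are bounded. In Lemma 4.2 we may take $\varepsilon=O(|\Delta z|)$, and hence

$$\mu=O(|\Delta z|+|\Delta\sigma|+|\Delta\tau|).$$

By (4.3), $\theta$ and $\varphi$ are Lipschitz functions of $(z,\sigma,\tau)$ on $M$. So is $\kappa=\Phi_{\delta(z)}(\sigma,\tau)$. Thus $M$ is a Lipschitz graph over a subset of $\mathbb R^{k+2}$. If $k\le2$, its projection to the $g$-space $\mathbb R^5$ is null. Countably many sets $M$ cover all $(z,g)$ with $\delta(z)^g\in\mathcal E$, which proves (i).

*Part (ii).* Since $\mathcal G\subseteq\mathcal E$, it remains to treat $k=3$. For rationals $\lambda<\lambda'$, let $M'\subseteq M$ be the set on which the levels can be chosen with $D\le\lambda$ and $P\ge\lambda'$. Countably many sets $M'$ cover all $(z,g)$ with $\delta(z)^g\in\mathcal G$.

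Each $M'$ is compact. Indeed, along a convergent sequence in $M'$ the data converge in norm, and the bounded vectors $x,y,\hat x,\hat y$ converge weakly along a subsequence. All the defining conditions pass to the limit, because closed convex sets are weakly closed.

Take two points of $M'$ with the same $z$, so that we may take $\varepsilon=0$. Suppose that $\Delta\sigma>0>\Delta\tau$. The two lower bounds in (4.3) give

$$\begin{aligned}\mu=\Delta\varphi\,\Delta\tau-\Delta\theta\,\Delta\sigma&\le(R\mu+D_1\Delta\sigma)|\Delta\tau|+(R\mu-P_2|\Delta\tau|)\Delta\sigma\\&=R\mu\,(\Delta\sigma+|\Delta\tau|)-(P_2-D_1)\,\Delta\sigma\,|\Delta\tau|.\end{aligned}$$

Here $\mu\ge0$, $\Delta\sigma+|\Delta\tau|\le1/R$ and $P_2>D_1$. The last expression is therefore less than $\mu$, a contradiction.

Hence, for fixed $z$, each line $\sigma+\tau=\text{const}$ contains at most one point of the projection of $M'$ to the $(z,\sigma,\tau)$-space $\mathbb R^5$. This projection is compact, so it is null by Fubini's theorem. The values of $g$ that occur in $M'$ form a Lipschitz image of it, and are therefore null as well. This proves (ii).

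*Sharpness.* Take an affine four-parameter family transversal to the manifold of Example 3.1. By the implicit function theorem, the perturbed family still meets this manifold for all small $g$. The same argument with $\mathcal E=\{0\}\subseteq\mathbb R^3$ shows that (i) can fail for $k=3$. ∎

## 5 The exact codimension in the semidefinite setting

Let $C=\mathcal S^m_+$ be the cone of positive semidefinite $m\times m$ matrices. We write $t(i)=i(i+1)/2$, $N=t(m)$, and $i_+=\max\{i,0\}$. The sets $\mathcal E$ and $\mathcal G$ are now semialgebraic. We say that *almost every exceptional pair has a gap* if $\dim(\mathcal E\setminus\mathcal G)<\dim\mathcal E$.

**Theorem 5.1 (Inequality constraints).** *Let $K=\mathbb R^n_+$ with $m,n\ge2$, and let $\rho$ be the largest integer with $t(\rho)\le\min\{m,n\}$. Then*

$$\operatorname{codim}\mathcal G=3+m-\rho,\qquad\operatorname{codim}\mathcal E=3+\min\{m-\rho,\ (N-n)_+\}.$$

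*In particular, $\dim\mathcal G<\dim\mathcal E$ if $n>N-m+\rho$. If instead $n<N-m+\rho$ and $m,n\ge3$, then almost every exceptional pair has a gap.*

For equality constraints we make the usual assumption that $A$ is surjective. Then $\mathcal E$ consists of the feasible pairs with no positive definite primal point and no positive definite dual slack.

**Theorem 5.2 (Equality constraints).** *Let $K=\mathbb R^n$ with $3\le n\le N-3$, and put*

$$\gamma^*=\min_{\substack{r,j,s\ge1\\ r+j+s=m}}\ \max\bigl\{t(j),\ rs,\ n-t(r)-rj,\ N-n-t(s)-sj\bigr\}.$$

*Within the set of data with surjective $A$, the following hold.*

(i) *$\operatorname{codim}\mathcal G=\operatorname{codim}\mathcal E=3+\gamma^*$.*

(ii) *If $(m,n)\ne(4,5)$, then almost every exceptional pair has a gap.*

(iii) *Define real numbers $r_0,s_0\in(0,m)$ by $t(m-s_0)=n$ and $t(m-r_0)=N-n$. Then $r_0s_0\le\gamma^*\le\lceil r_0\rceil\lceil s_0\rceil$.*

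For example, the codimension is $4$ when $m=n=3$. For $m=4$ and $n=3,\dots,7$ it is $5,5,6,5,5$. Part (iii) gives the asymptotic formula of the introduction.

### 5.1 Types of witnesses

Both theorems follow from one dimension count. We work in the subspace form, with $V=\mathcal S^m\times\mathbb R^\ell$ and the self-dual cone $\Gamma=\mathcal S^m_+\times\mathbb R^\ell_+$.

The *type* of $(\xi,\eta)\in\Sigma$ is $\nu=(r,j,s;\ell_1,\ell_0,\ell_2)$. Here $r,s$ are the ranks of the matrix parts of $\xi,\eta$, and $\ell_1,\ell_2$ are the sizes of the supports of their vector parts. The remaining entries are $j=m-r-s$ and $\ell_0=\ell-\ell_1-\ell_2$. Let $\mathcal E_\nu$ be the set of feasible instances that have a witness of type $\nu$.

Consider the faces $F=\Gamma\cap\eta^\perp$ and $F'=\Gamma\cap\xi^\perp$, with spans $W$ and $W'$. Split a common eigenbasis of the two matrix parts into blocks of sizes $r,j,s$. The elements of $W$ have matrix part supported on the first two blocks, and vector part vanishing on the support of $\eta$. The description of $W'$ is symmetric.

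Thus $V_0=W\cap W'$ is a copy of $\mathcal S^j\times\mathbb R^{\ell_0}$, with self-dual cone $\Gamma_0=\Gamma\cap V_0$. The orthogonal projection $\pi$ onto $V_0$ maps $F$ and $F'$ onto $\Gamma_0$, and

$$\langle p,q\rangle=\langle\pi p,\pi q\rangle\qquad\text{for }p\in W,\ q\in W'.\tag{5.1}$$

We attach four integers to the type:

$$a=\dim V_0=t(j)+\ell_0,\qquad h=rs,\qquad f=n+a-\dim W,\qquad f'=k+a-\dim W'.$$

Since $W+W'$ has codimension $h$ in $V$, we have $f+f'=a+h$. It follows that

$$\gamma(\nu):=\max\{a,h,f,f'\}=a+(f-a)_++(f'-a)_+,\tag{5.2}$$

$$\min\{a,h,f,f'\}=a-(a-f)_+-(a-f')_+.\tag{5.3}$$

We call $\nu$ *positive* if all four integers are positive.

**Lemma 5.1.** *For every type $\nu$ of a pair in $\Sigma$, the following hold.*

(i) *$\operatorname{codim}\mathcal E_\nu\ge3+\gamma(\nu)$.*

(ii) *Equality holds if $t(r)+\ell_1\le n$ and $t(s)+\ell_2\le k$.*

(iii) *If $\nu$ is positive, then equality holds and $\dim(\mathcal E_\nu\setminus\mathcal G)<\dim\mathcal E_\nu$.*

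*Proof.* (i) Let $Z_\nu$ be the set of tuples $(\xi,\eta,L,\mathbf p,\mathbf q)$ in which $(\xi,\eta)$ is a witness of type $\nu$ of a feasible instance. Its projection to $\mathcal I$ is $\mathcal E_\nu$.

The vectors $\lambda\xi-\lambda'\eta$ with $\lambda,\lambda'>0$ run exactly once through the elements of $V$ with the inertia and sign counts prescribed by $\nu$. These elements form a set of codimension $a$. So the pairs of type $\nu$ form a set of dimension $d-a-2$.

For each such pair, $L$ runs through a Grassmannian of dimension $(k-1)(n-1)$. For each $L$, the pair $(\mathbf p,\mathbf q)$ runs through the image $\Lambda$ of $F\times F'$ in $V/L\times V/L^\perp$. Counting dimensions in $\eta^\perp/\mathbb R\xi$ and in $\xi^\perp/\mathbb R\eta$ gives

$$\dim(W\cap L)\ge1+(a-f)_+,\qquad\dim(W'\cap L^\perp)\ge1+(a-f')_+.\tag{5.4}$$

Both are equalities for *generic* $L$, that is, outside a proper algebraic subset of the Grassmannian. Therefore

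$$\dim\Lambda\le d-2-(f-a)_+-(f'-a)_+,$$

with equality for generic $L$. Adding the three dimensions and using (5.2), we get

$$\dim Z_\nu=kn+d-3-\gamma(\nu).$$

This proves (i).

(ii) Let $V_1,V_2$ be the spans of the smallest faces of $\Gamma$ that contain $\xi,\eta$. Their dimensions are $t(r)+\ell_1\le n$ and $t(s)+\ell_2\le k$. Hence a generic $L$ also satisfies $L\cap V_1=\mathbb R\xi$ and $L^\perp\cap V_2=\mathbb R\eta$.

Let $Z_\nu^\circ$ be the part of $Z_\nu$ where $L$ satisfies these two equations, equality holds in (5.4), and $(\mathbf p,\mathbf q)\in\operatorname{ri}\Lambda$. The count above shows that $Z_\nu\setminus Z_\nu^\circ$ has smaller dimension than $Z_\nu$.

An instance coming from $Z^\circ_\nu$ has feasible points $p\in\operatorname{ri}F$ and $q\in\operatorname{ri}F'$. If $(\tilde\xi,\tilde\eta)$ is any witness of it, then

$$\tilde\xi\in L\cap\Gamma\cap q^\perp\subseteq L\cap V_1,$$

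so $\tilde\xi=\xi$. Likewise $\tilde\eta=\eta$. The projection to $\mathcal I$ is thus injective on $Z_\nu^\circ$, which proves (ii).

(iii) For a positive type, $\dim V_1\le\dim W-a=n-f<n$, and similarly $\dim V_2<k$. So (ii) applies. Fix $(\xi,\eta,L)$ as in $Z_\nu^\circ$. It suffices to show that the instances with zero gap form a subset of $\operatorname{ri}\Lambda$ of smaller dimension.

Put $L_0=\pi(W\cap L)$ and $L_0'=\pi(W'\cap L^\perp)$. Since $\pi\xi=\pi\eta=0$, equality in (5.4) and formula (5.3) give

$$\dim L_0+\dim L_0'\le(a-f)_++(a-f')_+<a.\tag{5.5}$$

Suppose that $p\in\operatorname{ri}F$ and $q\in\operatorname{ri}F'$ define an instance with zero gap. Choose feasible points with $\langle p_i,q_i\rangle\to0$. They lie in $F$ and $F'$, so $\pi p_i\in(\pi p+L_0)\cap\Gamma_0$ and $\pi q_i\in(\pi q+L_0')\cap\Gamma_0$. As $p_i-p\perp q_i-q$, identity (5.1) yields

$$\langle\pi p_i,\pi q\rangle+\langle\pi p,\pi q_i\rangle=\langle p_i,q_i\rangle+\langle p,q\rangle.$$

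The points $\pi p,\pi q$ are interior to $\Gamma_0$, so the sequences $\pi p_i,\pi q_i$ are bounded. Passing to a limit, we find

$$(\pi p,\pi q)\in\mathcal N+(L_0\times L_0'),\qquad\text{where}\quad\mathcal N=\{(u,w)\in\Gamma_0\times\Gamma_0:\langle u,w\rangle=0\}.$$

The map $(u,w)\mapsto u-w$ is a bijection from $\mathcal N$ to $V_0$, so $\dim\mathcal N=a$. By (5.5), the set $\mathcal N+(L_0\times L_0')$ has dimension less than $2a$.

Since $\pi\times\pi$ maps $W\times W'$ onto $V_0\times V_0$, the pairs $(p,q)$ under consideration form a set with empty interior in $W\times W'$. This set is the full preimage, in $\operatorname{ri}F\times\operatorname{ri}F'$, of the zero-gap part of $\operatorname{ri}\Lambda$. That part therefore has empty relative interior. Being semialgebraic, it has smaller dimension. ∎

### 5.2 Inequality constraints

*Proof of Theorem 5.1.* We use (2.3), so $\ell=n$ and $k=N$. Witnesses of instances in $\mathbb D$ have $r\ge1$ and $\ell_2\ge1$, because $\hat x$ and $\hat y$ are non-zero.

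Conversely, let $\xi=(\hat x,u)$ and $\eta=(w,\hat y)$ be a pair of such a type. Then $\langle w,\hat x\rangle=\langle\hat y,u\rangle=0$, and the graph $L$ of

$$x\mapsto\frac{\langle\hat x,x\rangle}{|\hat x|^2}\,u-\frac{\langle w,x\rangle}{|\hat y|^2}\,\hat y$$

satisfies $\xi\in L\subseteq\eta^\perp$. Being a graph is therefore a generic condition on $L$, and Lemma 5.1 holds inside $\mathbb D$ for these types. Here

$$a=t(j)+\ell_0,\qquad h=rs,\qquad f'=t(r+j)+rs-\ell_2,\qquad f=a+h-f'.$$

*Step 1: the minimum of $\gamma$ over types with $s\ge1$ is $m-\rho$.* We have $h\ge r+s-1=m-1-j$, which is at least $m-\rho$ if $j<\rho$. If $j\ge\rho$, we use $a\ge t(j)$ and

$$f'\ge t(j+1)+m-1-j-n=t(j)+m-n.$$

Together with $\min\{m,n\}\le t(\rho)+\rho$, these give $\gamma\ge t(\rho)+m-\min\{m,n\}\ge m-\rho$.

For equality, take $(r,j,s)=(1,\rho-1,m-\rho)$ and $\ell_2=t(\rho)$. Let $\ell_0=1$ if $\rho=1$, and $\ell_0=0$ otherwise. Then $f'=h=m-\rho$ and $1\le f=a\le m-\rho$. So the minimum is attained by a positive type.

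*Step 2: the types with $s=0$ contribute codimension exactly $3+(N-n)_+$.* For these types $f'=N-\ell_2$, so $\gamma\ge(N-n)_+$.

For equality, take $\ell_2=\min\{n,N\}$ and $\ell_0=0$, and let $r$ be the largest integer with $t(r)\le\ell_2$. If $j=m-r\ge1$, then

$$f'=t(j)+rj+t(r)-\ell_2\ge t(j)+rj-r\ge a.$$

If $j=0$, then $f'=a=0$. In both cases $\gamma=f'=(N-n)_+$. The conditions of Lemma 5.1(ii) hold, since $t(r)\le\ell_2\le N$.

Steps 1 and 2 and Lemma 5.1 give the formula for $\operatorname{codim}\mathcal E$, as well as $\operatorname{codim}\mathcal G\le3+m-\rho$.

*Step 3: every element of $\mathcal G$ has a witness with $s\ge1$.* If the polyhedron $\{x:Ax\ge b\}$ contained a positive definite matrix, there would be no gap, because affine constraints need not hold strictly in Slater's condition [16, Theorem 28.2]. By separation, some non-zero $w\succeq0$ therefore satisfies $\langle w,x\rangle\le0$ on this polyhedron.

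Linear programming duality gives $\hat y\ge0$ with $w=-A^*\hat y$ and $\langle\hat y,b\rangle\ge0$. For a primal feasible $x$ we get $0\le\langle w,x\rangle\le-\langle\hat y,b\rangle$, so $\langle\hat y,b\rangle=0$. Together with the $\hat x$ of Proposition 2.1, this is the required witness. Step 1 and Lemma 5.1(i) now give $\operatorname{codim}\mathcal G\ge3+m-\rho$.

*Step 4: the last assertion.* Let $m,n\ge3$ and $N-n>m-\rho$. Then $\rho\ge2$. By Lemma 5.1, it suffices to show that every type with $\gamma=m-\rho$ is positive.

Such a type has $s\ge1$ by Step 2, so $h\ge1$. From $m-1-j\le h\le m-\rho$ we get $j\ge\rho-1\ge1$. Hence $a\ge j\ge1$ and

$$f+f'=a+h\ge m-1>\gamma.$$

As $f,f'\le\gamma$, both are positive. ∎

### 5.3 Equality constraints

*Proof of Theorem 5.2.* Take $\ell=0$ and $k=N-n$. The map

$$(A,b,c)\mapsto(\ker A,\ A^{-1}(b),\ c+\operatorname{im}A^*)$$

sends the data with surjective $A$ onto $\mathcal I$, with fibres of constant dimension. It preserves feasibility, witnesses and gaps, so we may compute codimensions in $\mathcal I$.

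The types are the triples with $r,s\ge1$ and $j=m-r-s\ge0$. Their integers $a,h,f,f'$ are, in this order, the four entries in the definition of $\gamma^*$. By (5.2),

$$\gamma=t(j)+u(s)+u'(r),\qquad u(s)=(n-t(m-s))_+,\qquad u'(r)=(k-t(m-r))_+,$$

where $u(s)=(f-a)_+$ and $u'(r)=(f'-a)_+$.

Let $(r,j,s)$ minimize $\gamma$. We show that it is positive unless $(m,n)=(4,5)$.

If $r\ge2$, replacing $(r,j)$ by $(r-1,j+1)$ changes $\gamma$ by $j+1-\min\{u'(r),\,s+j+1\}$. Minimality and symmetry therefore give

$$r\ge2\ \Rightarrow\ f'-a\le j+1,\qquad s\ge2\ \Rightarrow\ f-a\le j+1.\tag{5.6}$$

*The case $f\le0$.* Here $n\le t(r+j)-t(j)$, so $u(s)=0$. Also $u'(r)=h-f\ge rs$.

If $r=1$, then $3\le n\le j+1$, so $j\ge2$ and $n\le t(j)$. Replacing $(j,s)$ by $(j-1,s+1)$ keeps $u=0$ and lowers $\gamma$, a contradiction. Thus $r\ge2$, and (5.6) gives $rs-f\le j+1$. In particular $j\ge1$ and $r\le j+1$.

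If $j\ge2$, replace $(r,s)$ by $(r-1,s+1)$. The term $u$ increases by at most $(r+j-t(j))_+\le r-1$. The term $u'$ decreases by $\min\{u'(r),\,s+j+1\}\ge r$. This again contradicts minimality.

Hence $j=1$, and $rs-f\le2$ forces $r=2$, $s=1$ and $f=0$. This means $(m,n)=(4,5)$ and $\gamma=3$. The case $f'\le0$ is symmetric.

*The case $f,f'\ge1$.* We must exclude $j=0$. If $j=0$, then $a=0$ and $f+f'=rs$. If $r,s\ge2$, then (5.6) gives $rs\le2$, which is impossible. If $r=1$, then $s=m-1\ge2$ and $f=n-1\ge2$, contradicting (5.6). The case $s=1$ is symmetric.

So every minimizing type is positive when $(m,n)\ne(4,5)$. When $(m,n)=(4,5)$, a non-positive minimizer has $\gamma=3$, and the positive type $(1,2,1)$ has $\gamma=3$ as well. A positive minimizer thus always exists, and the minimum equals $\gamma^*$. Parts (i) and (ii) follow from Lemma 5.1.

(iii) Put $j_0=m-r_0-s_0$. The inverse of $t$ on $[0,\infty)$ is concave, so

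$$m+j_0=t^{-1}(n)+t^{-1}(N-n)\ge t^{-1}(3)+t^{-1}(N-3)\ge2+(m-1).$$

Thus $j_0\ge1$.

Regard $a,h,f,f'$ as polynomials in real $r,s$. At $(r_0,s_0)$ we have $f=f'=a$, so all four equal $r_0s_0$. For any type, one of the following applies.

- If $r\ge r_0$ and $s\ge s_0$, then $h\ge r_0s_0$.
- If $r\le r_0$ and $s\le s_0$, then $a\ge t(j_0)=r_0s_0$.
- If $r\le r_0$ and $s\ge s_0$, then $f(r,s)\ge f(r,s_0)=t(m-r-s_0)\ge r_0s_0$, because $f$ increases with $s$.
- If $r\ge r_0$ and $s\le s_0$, the same argument applies to $f'$.

This proves the lower bound.

For the upper bound, $j_0\ge1$ implies $\lceil r_0\rceil+\lceil s_0\rceil\le m$. The type with $r=\lceil r_0\rceil$ and $s=\lceil s_0\rceil$ has $f,f'\ge a$. By (5.2), its value of $\gamma$ is $h=\lceil r_0\rceil\lceil s_0\rceil$. ∎

## 6 Future directions

In infinite dimensions we proved that generic three-parameter families avoid $\mathcal G$, but we did not obtain a covering as in Theorem 3.1. *In separable reflexive spaces, is $\mathcal G$ contained in countably many Lipschitz surfaces of codimension four?*

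Lemma 5.1 depends on an explicit description of the faces of the semidefinite cone. It would be interesting to have exact codimensions for other cones, such as the copositive cone and the moment cones of polynomial games. In particular: *for which cones does almost every exceptional pair have a duality gap?*
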